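# Information Criterion-Based Rank Estimation for Factor Analysis: A Short Proof of the Unified Selection Consistency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morimoto, Hung and Huang characterized the selection consistency of nine rank estimators by two gap conditions. Their proof treats the criteria separately and imports three of them from earlier work. This article derives all nine from one two-sided inequality, obtained by writing the measure of fit as a minimum over the noise level.

The theorem needs one proviso: neither the signal nor the noise may be asymptotically tied with the penalty. We show that without it the statement is false for every criterion. One implication for GIC also depends on eigenvalue spacings. A short averaging argument settles it when consistency is required for all search bounds, and a longer argument settles it for each single bound.

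## 1. Introduction

### 1.1. Background

Factor analysis models an observation in $\mathbb R^p$ as
$$x_i-\mu=Bf_i+\epsilon_i,\qquad i=1,\dots,n,$$
where a few latent factors $f_i$ carry the signal and $\epsilon_i$ is noise. The practical question is how many eigenvalues of the covariance matrix stand out from the noise. When $n$ and $p$ are both large, random matrix theory (RMT) gives this number, the *rank*, a precise meaning. Information criteria estimate it by minimizing a measure of fit plus a penalty.

### 1.2. Purpose and contributions

Bai, Choi and Fujikoshi [3] found gap conditions for AIC and BIC when the noise eigenvalues are equal. Hung, Huang and Ing [9] allowed a general noise spectrum and added GIC. Morimoto, Hung and Huang [10] added the six criteria of Bai and Ng [2] and stated one theorem for all nine.

The proof in [10] cites [9] for AIC, BIC and GIC. It treats PC$_3$ by monotone increments. It treats IC$_3$ in three steps, approximating the logarithm and distinguishing whether the signal is $o(p)$. The other four criteria are left to analogy. Our purpose is to replace these arguments by one. The contributions are the following.

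- **One inequality for nine criteria.** The gain in fit from one more component lies between two values of a single function, taken at consecutive noise estimates (Lemma 2). For eight criteria, necessity and sufficiency then follow together in a few lines.
- **A proof for GIC.** The same inequality handles GIC, including equal and diverging signal eigenvalues. No earlier consistency theorem and no lemma of [10] is used.
- **A necessary correction.** Ties must be excluded from the theorem, as Section 5 shows.

Viewing information criteria as eigenvalue thresholds is an established idea; see Nadler [11] and Barigozzi and Cho [6]. Ammon, Hartl and Tschernig [1] also bound one-step differences of an IC-type criterion. Drton, McCormack and Windisch [8] express the BIC condition for isotropic noise as a ratio, as we do. The minimization over the noise level is the usual profile likelihood calculation of probabilistic PCA [14].

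### 1.3. Organization

Sections 2 and 3 recall the RMT background and the estimators. Section 4 states the theorem, Section 5 examines ties, and Section 6 concludes. Appendix A contains the proof. Appendix B extends one GIC implication to an arbitrary single search bound.

### 1.4. Terms and notations

The covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The sample covariance matrix $S=(n-1)^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ and orthonormal eigenvectors $\hat\gamma_j$. We put
$$T_r=\sum_{\ell>r}\hat\lambda_\ell,\qquad \hat\sigma_r^2=\frac{T_r}{p-r},\qquad \hat F_r=\frac1p\sum_{\ell>r}\delta_{\hat\lambda_\ell}.$$
The letter $C$ denotes a constant that may change between occurrences, and $\preceq$ is the positive semidefinite order.

## 2. RMT fundamentals and the concept of rank

### 2.1. Review of RMT

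We work under the assumptions of [10].

- **(C1)** $x_i=\mu+\Sigma^{1/2}z_i$. The entries of the $z_i$ come from one i.i.d. array with mean $0$, variance $1$ and finite fourth moment.
- **(C2)** $p/n\to c\in(0,\infty)$.
- **(C3)** The spectral distribution of $\Sigma$ converges weakly to a law $H$ with bounded support $[\underline\lambda,\overline\lambda]$ and mean $\mu_H>0$.

For $\lambda>\overline\lambda$, define the convex function
$$\psi(\lambda)=\lambda+c\lambda\int\frac{t}{\lambda-t}\,dH(t).$$
Let $\lambda_b=\inf\{\lambda>\overline\lambda:\psi'(\lambda)>0\}$, and let $b=\psi(\lambda_b)$, read as a right limit. Then $b>\lambda_b\ge\mu_H$. We use two standard results.

**(R1)** Almost surely, $\hat F_0$ converges weakly to a law $F$ with mean $\mu_H$ and upper endpoint $b$ [12, 13, 15]. The Stieltjes transform of $F$ extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$, so $F$ has no positive atom. Moreover [13],
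$$c\int\frac{t}{\psi(\lambda)-t}\,dF(t)=\frac{\psi(\lambda)}{\lambda}-1\qquad(\lambda>\lambda_b).\tag{1}$$
In particular, $m_b=\int(b-t)^{-1}dF(t)$ is finite.

**(R2)** If $\|\Sigma\|$ is bounded, then $\hat\lambda_j-\psi(\lambda_j\vee\lambda_b)\to0$ almost surely for each fixed $j$.

Statement (R2) is the spiked eigenvalue limit [5, Theorems 4.1 and 4.2], a consequence of exact separation [4]. We use it for the centered matrix $S$, as in the background results [9, Theorem 5] and [10, Section 2.1].

### 2.2. Definition of rank

The rank $r_0$ counts the leading eigenvalues with $\psi'(\lambda_j)>0$. It is assumed to be a fixed positive integer, so for all large $p$,
$$\lambda_{r_0}>\lambda_b\ge\lambda_{r_0+1}.\tag{2}$$
The eigenvalues $\lambda_1,\dots,\lambda_{r_0}$ may coincide, oscillate or diverge at any rate.

## 3. Review of information criterion-based estimators

Each estimator $\hat r$ minimizes $\mathcal C(r)=f(r)+P(r)$ over $0\le r\le q$. We call the search bound $q$ *admissible* if $r_0<q=o(p)$.

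### 3.1. AIC, BIC and GIC

These criteria share the fit
$$f(r)=\sum_{j\le r}\ln\hat\lambda_j+(p-r)\ln\hat\sigma_r^2.$$
AIC has $P(r)=2b_r/n$ and BIC has $P(r)=b_r\ln n/n$. Here $b_r$ is the number of free parameters, and we only need $b_r-b_{r-1}=p+O(r)$. The GIC penalty is $P(r)=\sum_{j\le r}K_r(\hat\lambda_j)+e_r$, where
$$K_r(x)=\frac2n\sum_{\ell>r}\frac{\hat\lambda_\ell(x-\hat\sigma_r^2)}{\hat\sigma_r^2(x-\hat\lambda_\ell)},\qquad e_r=\frac2n\left\{\binom r2+r+\frac{\sum_{\ell>r}\hat\lambda_\ell^2}{(p-r)\hat\sigma_r^4}\right\}.$$
A zero denominator gives the value $+\infty$.

### 3.2. Bai and Ng's criteria

Up to a positive factor independent of $r$, PC$_i$ has $f(r)=T_r/\hat\sigma_q^2$ and IC$_i$ has $f(r)=p\ln(T_r/p)$. Both have $P(r)=r\tau_i$, where
$$\tau_1=\Big(1+\frac pn\Big)\ln\frac{np}{n+p},\qquad \tau_2=\Big(1+\frac pn\Big)\ln(n\wedge p),\qquad \tau_3=\frac{p\ln(n\wedge p)}{n\wedge p}.$$

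## 4. Main result: the unified selection consistency theorem

Let $g(w)=w-1-\ln w$ and $L(w)=g(w)-\beta(w)$, with $\beta$ as follows.

| Criterion | $\beta(w)$ |
|---|---|
| AIC | $2c$ |
| BIC | $c\ln n$ |
| GIC | $2\kappa(w)$, where $\kappa(w)=c(w-1)\int\frac{t}{\mu_Hw-t}\,dF(t)$ |
| PC$_1$, IC$_1$ | $g\big((1+c)\ln\frac{p}{1+c}\big)$ |
| PC$_2$, IC$_2$ | $g\big((1+c)\ln(n\wedge p)\big)$ |
| PC$_3$, IC$_3$ | $g\big((1\vee c)\ln(n\wedge p)\big)$ |

Write $u=\psi(\lambda_{r_0})/\mu_H$ and $v=b/\mu_H>1$, and set
$$R_1=\liminf_{n\to\infty}\frac{g(u)}{\beta(u)},\qquad R_2=\lim_{n\to\infty}\frac{g(v)}{\beta(v)}.$$
There is a *tie* if $R_1=1$ or $R_2=1$.

**Theorem 1.** *Assume (C1)–(C3) and (2). For any of the nine criteria, if there is no tie, the following are equivalent.*

- *(a) The gap conditions hold: $\liminf L(u)>0$ and $\lim L(v)<0$.*
- *(b) For every admissible $q$, $\hat r\to r_0$ almost surely.*
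- *(c) For some admissible $q$, $\hat r\to r_0$ in probability.*

The relation to [10, Theorem 1] is as follows.

- That theorem does not exclude ties, and is false as printed for this reason. For AIC and GIC, (a) itself rules out ties, so sufficiency needs no proviso.
- That theorem does not quantify over $q$. It can be read as (a)$\Leftrightarrow$(b), which Appendix A proves completely.
- It can also be read for one prescribed $q$, which requires (c)$\Rightarrow$(a). Appendix A proves this too, except for the second gap condition of GIC.
- That last case rests on an edge limit, stated for bounded $\|\Sigma\|$ in [9, Theorem 6(ii)]. We prove it in Appendix B instead of citing it, and claim no simplification for that appendix.

## 5. Boundary examples: why ties must be excluded

Fix a criterion and an admissible $q$. Take $p=n$ and $\Sigma=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda>2$. Then $r_0=1$, $v=4$ and $R_2\le g(4)/2<5/6$.

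For $i\ge6$, choose $\lambda$ so that $g(u)/\beta(u)=1+1/i$. By Theorem 1 there are increasing integers $N_i$ such that, with probability at least $1-2^{-i}$, model $i$ gives $\hat r=1$ for all $n\ge N_i$. Use model $i$ when $N_i\le n<N_{i+1}$. By the Borel–Cantelli lemma, $\hat r$ is consistent in the resulting model.

With $1-1/i$ in place of $1+1/i$, Appendix A.2 gives $\hat r\ne1$ for all large $n$. The same construction then yields a model in which $\hat r$ is inconsistent. In both models, $g(u)/\beta(u)=1+\delta_n$ with $\delta_n\to0$.

For AIC and GIC, the first model has $\lim L(u)=0$. The strict gap conditions are therefore not necessary.

For the other seven criteria, $\lambda\sim\beta\to\infty$. Multiply $\Sigma$ by $1\pm\varepsilon_n$, where $\varepsilon_n=|\delta_n|^{1/2}+\beta^{-1/2}$. This leaves $H$ and $r_0$ unchanged. It also leaves $\hat r$ unchanged, since the estimators are scale invariant. But $(g\circ\psi)'(\lambda)\to1$, so now
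$$L(u)=\pm(1+o(1))\,\varepsilon_n\beta\to\pm\infty.$$
Either sign can thus occur in either model. At a tie, the gap conditions are neither necessary nor sufficient.

## 6. Concluding discussions

The nine criteria share their gap conditions because each charges a penalty against essentially the same gain, $g(\hat\lambda_j/\mu_H)$. For eight of them the charge is asymptotically independent of $j$, and the theorem reduces to the signs of the increments. Only GIC needs more, because its penalty involves eigenvalue spacings. Deciding ties would require convergence rates, which (C2) and (C3) do not supply.

## Appendix A. Proof of the unified selection consistency theorem

### A.1. Lemmas

The first lemma extends the standard limits to unbounded signals.

**Lemma 1.** *Almost surely, the following hold for every admissible $q$.*

- *(i) $\hat\lambda_j/\psi(\lambda_j)\to1$ for $j\le r_0$, and $\hat\lambda_j\to b$ uniformly for $r_0<j\le q+1$.*
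- *(ii) Along any subsequence with $r=r_n\le q$ and $\hat\lambda_{r+1}$ bounded, $\hat F_r\to F$ weakly and $T_r/p\to\mu_H$.*
- *(iii) $C^{-1}S\preceq\Sigma\preceq C(S+I)$ for all large $n$.*

*Proof.* Let $Z$ have columns $(z_i-\bar z)/\sqrt{n-1}$, so that $S$ and $Z^\top\Sigma Z$ have the same nonzero eigenvalues. Fix $j\le r_0+1$ and an integer $N>\lambda_b$. Form $\Sigma'$ by capping the eigenvalues of $\Sigma$ at $\lambda_j\wedge N$.

When $\lambda_j\le N$, the matrix $\Sigma-\Sigma'$ is positive semidefinite of rank less than $j$. By Weyl's inequalities, $\hat\lambda_j$ lies between the $j$th and the first eigenvalue of $Z^\top\Sigma'Z$. By (R2), both equal $\psi(\lambda_j\vee\lambda_b)+o(1)$.

For large $\lambda_j$, let $\Pi$ project onto the leading $r_0$ eigenvectors of $\Sigma$. Applied to $I$, (R2) gives $\|Z\|\le C$. Applied to $I+N\Pi$, it shows that the top $r_0$ eigenvalues of $Z^\top\Pi Z$ are eventually within $C/N$ of $1$, so they tend to $1$. Since $\|(I-\Pi)\Sigma^{1/2}\|\le\lambda_b^{1/2}$, uniformly over unit vectors $x$,
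$$(x^\top Sx)^{1/2}=\|Z^\top\Sigma^{1/2}x\|=(1+o(1))(x^\top\Sigma x)^{1/2}+O(1).$$
This and $\|Z\|\le C$ give (iii). By the min–max principle, it also gives $\hat\lambda_j\sim\lambda_j\sim\psi(\lambda_j)$ whenever $\lambda_j\to\infty$.

Finally, (R1) and $q=o(p)$ give $\liminf\hat\lambda_{q+1}\ge b$, which completes (i). Part (ii) is weak convergence on a bounded interval. ∎

Let $G_j=f(j-1)-f(j)$ be the gain from the $j$th component, and let $w_j=\hat\lambda_j/\mu_H$. Put $h=g$ for AIC, BIC and GIC, and $h(w)=w$ for PC$_i$ and IC$_i$.

**Lemma 2 (Gain from one component).** *Almost surely, uniformly for $1\le j\le q$,*
$$(1-o(1))\,h(w_j\wedge\sqrt p)\le G_j\le(1+o(1))\,h(w_j).$$

*Proof.* Define
$$\Phi_r(s)=p\ln s+\frac{T_0}{s}-p-\sum_{j\le r}h(\hat\lambda_j/s).$$
Differentiation shows that $f(r)=\min_{s>0}\Phi_r(s)$. The minimizer is $s_r=\hat\sigma_r^2$ for AIC, BIC and GIC, and $s_r=T_r/p$ for IC$_i$. We have $\Phi_{j-1}(s)-\Phi_j(s)=h(\hat\lambda_j/s)$. Evaluating each of these two functions at the minimizer of the other gives
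$$h(\hat\lambda_j/s_{j-1})\le G_j\le h(\hat\lambda_j/s_j).\tag{3}$$
For PC$_i$, (3) holds with equality if we set $s_r=\hat\sigma_q^2$.

In every case, Lemma 1(ii) gives
$$s_j\ge\frac{T_q}{p}\to\mu_H,\qquad \frac{s_{j-1}}{\hat\lambda_j}\le\frac{T_{r_0}+r_0\hat\lambda_j}{(p-q)\hat\lambda_j}\le\frac{1+o(1)}{w_j\wedge\sqrt p}.$$
Insert these bounds in (3). All $w_j$ are at least $v-o(1)$, and $v>1$. In this range $h$ is increasing, and $h((1+o(1))w)=(1+o(1))h(w)$ uniformly. ∎

The last lemma is needed only for the necessity of the second gap condition of GIC. For $r>r_0$, let
$$J(r)=\frac{1}{(r-r_0)p}\sum_{r_0<j\le r<\ell}\frac1{\hat\lambda_j-\hat\lambda_\ell}.$$

**Lemma 3.** *There is an admissible $q$ such that*
$$\min_{r_0<r\le q}J(r)\le m_b+o_P(1).\tag{4}$$

*Proof.* Fix $\varepsilon>0$. By the continuity in (R1), choose $a\in(0,b)$ with $F([a,b])<\varepsilon$ and
$$\int\frac{s-t}{(s-t)^2+\eta^2}\,dF(t)\le m_b+\varepsilon$$
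for all $s\in[a,b]$ and all small $\eta>0$. Let $\phi(s)=(s-a)_+$ and $A(s,t)=(\phi(s)-\phi(t))/(s-t)\in[0,1]$, with $A(s,s)=0$. Integrate against $\phi(s)\,dF(s)$, symmetrize in $s$ and $t$, and let $\eta\to0$. This gives
$$\tfrac12\iint A\,dF\,dF\le(m_b+\varepsilon)\int\phi\,dF.$$

Now cut the sample spectrum at level $x$, setting $r(x)=r_0+\#\{j>r_0:\hat\lambda_j>x\}$. The cuts $x>a$ that separate a pair $\hat\lambda_j>\hat\lambda_\ell$ have total length $\phi(\hat\lambda_j)-\phi(\hat\lambda_\ell)$. Hence, integrating over $a<x<\hat\lambda_{r_0+1}$,
$$\frac{\int(r(x)-r_0)J(r(x))\,dx}{\int(r(x)-r_0)\,dx}=\frac{\frac12\iint A\,d\hat F_{r_0}\,d\hat F_{r_0}}{\int\phi\,d\hat F_{r_0}}.$$
The function $A$ is continuous $F\otimes F$-almost everywhere, and $\int\phi\,dF>0$. So the right side has an almost sure limit, which is at most $m_b+\varepsilon$. Eventually some cut therefore has $r_0<r(x)\le\varepsilon p$ and $J(r(x))\le m_b+2\varepsilon$. Take $q=\lceil\varepsilon_np\rceil$ with $\varepsilon_n\to0$ slowly enough. ∎

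### A.2. Proof of Theorem 1

We first note that $\kappa$ is nonincreasing, as observed in [9]. Let $Y=t/\mu_H$ with $t\sim F$. Then $\mathrm EY=1$, and $Y/(w-Y)^2$ increases with $Y$, so
$$\kappa'(w)=c\,\mathrm E\frac{(1-Y)Y}{(w-Y)^2}\le0\qquad(w>v).$$
Also, $\kappa$ is continuous on $[v,\infty]$, with $\kappa(\infty)=c$. Thus every $\beta$ is eventually at least $2c$, and in the absence of ties (a) says that $R_1>1>R_2$. The implication (b)$\Rightarrow$(c) is trivial. We work on the event of Lemma 1.

*We first treat the eight criteria other than GIC.* Uniformly for $1\le j\le q$,
$$\mathcal C(j)-\mathcal C(j-1)=(1+o(1))\beta-G_j.$$
Along any sequence $w\ge1$, the ratios $h(w)/\beta$ and $g(w)/\beta$ have the same limit points. Indeed, either $h=g$, or $\beta\to\infty$ and $h(w)\sim g(w)$ as $w\to\infty$. Also $h(\sqrt p)/\beta\to\infty$. Lemmas 1 and 2 now give the signs of the increments for large $n$:

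- If $R_1>1$, they are negative for all $j\le r_0$.
- If $R_2<1$, they are positive for all $r_0<j\le q$.
- If $R_1<1$, the increment at $r_0$ is positive along any subsequence realizing $R_1$.
- If $R_2>1$, the increment at $r_0+1$ is negative.

The first two statements prove (a)$\Rightarrow$(b). The last two prove (c)$\Rightarrow$(a).

*Next we treat GIC.* Here $L$ is continuous and increasing on $[v,\infty]$, with $L(\infty)=\infty$. It suffices to argue along subsequences on which $\psi(\lambda_j)/\mu_H\to u_j\in[v,\infty]$ for every $j\le r_0$. Then $w_j\to u_j$, and Lemma 2 gives $G_j\to g(u_j)$. It also gives $G_j\to g(v)$ uniformly for $r_0<j\le q$.

Suppose that $r=r_n\le q$, that $\hat\lambda_{r+1}$ is bounded, and that $\hat\lambda_{r+1}\le x_n\to\mu_Hw$ with $w\le\infty$. Then $0\le e_r=o(r+1)$, and
$$\liminf K_r(x_n)\ge2\kappa(w),\quad\text{with } K_r(x_n)\to2\kappa(w)\text{ if }\mu_Hw>\limsup\hat\lambda_{r+1}.\tag{5}$$
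The convergence is Lemma 1(ii). For the lower bound, replace $x_n-\hat\lambda_\ell$ by $\mu_Hw+\varepsilon-\hat\lambda_\ell$ and let $\varepsilon\downarrow0$. Since the sequences are arbitrary, (5) applies uniformly to the indices below.

**Step 1: sufficiency.** Suppose $L(u_{r_0})>0>L(v)$. Then $u_{r_0}>v$, so $P(r_0)\to\sum_{j\le r_0}2\kappa(u_j)<\infty$.

Let $r<r_0$. If $u_{r+1}=\infty$, then $G_{r+1}\to\infty$ and $P(r)\ge0$, so $\mathcal C(r)-\mathcal C(r_0)\to\infty$. Otherwise (5) gives
$$\liminf\{\mathcal C(r)-\mathcal C(r_0)\}\ge\sum_{r<j\le r_0}L(u_j)>0.$$
Uniformly for $r_0<r\le q$, it gives
$$\mathcal C(r)-\mathcal C(r_0)\ge(r-r_0)\{-L(v)-o(1)\}>0.$$
Hence $\hat r=r_0$ eventually.

**Step 2: necessity of the first condition.** If $R_1<1$, choose the subsequence so that $L(u_{r_0})<0$. Let $r<r_0$ be the number of indices $j$ with $u_j>u_{r_0}$. Apply the convergence in (5) to $P(r)$ and the lower bound to $P(r_0)$. This gives
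$$\limsup\{\mathcal C(r)-\mathcal C(r_0)\}\le(r_0-r)L(u_{r_0})<0,$$
so (c) fails.

**Step 3: necessity of the second condition.** Suppose $L(v)>0$. Let $q$ satisfy (4), and let $r$ attain the minimum there. Since $t/(x-t)=x/(x-t)-1$, we have $\kappa(v)=c(v-1)(bm_b-1)$ and
$$\frac1{r-r_0}\sum_{r_0<j\le r}K_r(\hat\lambda_j)=2c(v-1)\{bJ(r)-1\}+o_P(1)\le2\kappa(v)+o_P(1).$$
For $j\le r_0$ we also have $K_r(\hat\lambda_j)\le2\kappa(u_j)+o_P(1)$. This follows from (5) if $u_j>v$, and from $p^{-1}\sum_{\ell>r}(\hat\lambda_j-\hat\lambda_\ell)^{-1}\le J(r)$ if $u_j=v$. Bounding $P(r_0)$ below by (5), we obtain
$$\mathcal C(r)-\mathcal C(r_0)\le(r-r_0)\{-L(v)+o_P(1)\}.$$
So $\Pr(\hat r=r_0)\to0$ for every $q$ satisfying (4). By Lemma 3, (b) fails. This completes (a)$\Leftrightarrow$(b) for all nine criteria. By Lemma 4 below, every admissible $q$ satisfies (4), so (c) fails as well. ∎

## Appendix B. GIC with a single prescribed search bound

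**Lemma 4.** *$J(r_0+1)\to m_b$ in probability.*

The proof adds one observation, using rank-one identities that are standard in RMT (see [12]). Exchangeability limits how far this can move an edge eigenvalue. The bulk already accounts for all of that movement, which leaves no room for close neighbors.

*Proof.* Limits, $o(\cdot)$ and $O(\cdot)$ are in probability unless stated otherwise, and events of vanishing probability are ignored. Pass to a subsequence on which $\lambda_1,\dots,\lambda_{r_0}$ converge in $[\lambda_b,\infty]$. Let $k_0$ of these limits exceed $\lambda_b$. Put $\hat\lambda_0=\infty$ and $\rho=\lambda_b/b<1$. We show by induction on $k>k_0$ that
$$n(\hat\lambda_k-\hat\lambda_{k+1})\to\infty,\qquad \frac1p\sum_{\ell>k}\frac{\hat\lambda_\ell}{\hat\lambda_k-\hat\lambda_\ell}\to bm_b-1.\tag{6}$$
The case $k=r_0+1$ gives the lemma. We may assume $n(\hat\lambda_{k-1}-\hat\lambda_k)\to\infty$, by induction or, when $k=k_0+1$, by Lemma 1.

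**Step 1: the quantity $d=\hat\gamma_k^\top\Sigma\hat\gamma_k$ satisfies $\liminf d\ge\rho^2b$ almost surely.** By Lemma 1(iii), $d$ is bounded. For small $s>0$, replace $\Sigma$ by the bounded matrix $\Sigma(I+s\Sigma)^{-1}$. The sample covariance becomes $(I+s\Sigma)^{-1/2}S(I+s\Sigma)^{-1/2}$. Call its $(k_0+1)$th eigenvalue $\nu_s$. The new function $\psi_s$ satisfies
$$\psi_s\Big(\frac{\lambda}{1+s\lambda}\Big)=\psi(\lambda)-\frac{s\lambda^2}{1+s\lambda}.$$
By (R2) and the convexity of $\psi_s$, this bounds $\limsup\nu_s$ for every $\lambda>\lambda_b$. Thus $\limsup\nu_s\le b-s\lambda_b^2/(1+s\lambda_b)$.

For a lower bound, take $x=\alpha\hat\gamma_k+x'$ with $x'\in\operatorname{span}(\hat\gamma_1,\dots,\hat\gamma_{k_0})$. Then $x^\top Sx=\alpha^2\hat\lambda_k+x'^\top Sx'$. By Cauchy–Schwarz and Lemma 1(iii),
$$x^\top(I+s\Sigma)x\le\alpha^2\{1+s(1+\sqrt s)d\}+(\hat\lambda_{k_0}^{-1}+C\sqrt s)\,x'^\top Sx'.$$
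Since $\lim\hat\lambda_{k_0}>b$, the min–max principle gives $\nu_s\ge\hat\lambda_k/\{1+s(1+\sqrt s)d\}$ for small $s$ and large $n$. Comparing the two bounds to first order as $s\downarrow0$ yields $b\liminf d\ge\lambda_b^2$.

**Step 2: one more observation.** Set
$$y=\sqrt{\frac n{n^2-1}}\,(x_{n+1}-\bar x),\qquad S^+=S+yy^\top.$$
Then $S^+$ is $n/(n-1)$ times the sample covariance matrix of all $n+1$ observations. So Lemma 1 applies to it, and exchangeability gives
$$\mathrm E[\,n\,yy^\top\mid S^+]=S^+.\tag{7}$$
Fix $\lambda>\lambda_b$ with $\zeta=\psi(\lambda)<\lim\hat\lambda_{k_0}$. Let $Q(\zeta)=y^\top(\zeta-S)^{-1}y$ and $Q^+=y^\top(\zeta-S^+)^{-1}y$. The Sherman–Morrison formula gives $(1-Q)(1+Q^+)=1$.

By Lemma 1(iii), $\Sigma^{1/2}(\zeta-S)^{-1}\Sigma^{1/2}$ has bounded norm. So does its analogue for $S^+$, and their difference has rank at most one. The variance bound $\operatorname{Var}(z^\top Bz)\le C\operatorname{tr}B^2$ for symmetric $B$, together with $\|\bar z\|^2\to c$, therefore gives
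$$Q=n^{-1}\operatorname{tr}\{\Sigma(\zeta-S^+)^{-1}\}+o(1).$$
Because $yy^\top\preceq S^+$, we have $|Q^+|\le\|S^+(\zeta-S^+)^{-1}\|\le C$ on an event determined by $S^+$. So $Q^+$ is bounded and within $o(1)$ of a function of $S^+$. By (7) and (1),
$$Q^+=\mathrm E[Q^+\mid S^+]+o(1)=n^{-1}\operatorname{tr}\{S^+(\zeta-S^+)^{-1}\}+o(1)\to\zeta/\lambda-1.$$
Hence $1-Q(\zeta)\to\lambda/\zeta$. We can now choose deterministic $\zeta_n\downarrow b$ so slowly that
$$1-Q(\zeta_n)\to\rho,\qquad n(\zeta_n-\hat\lambda_{k_0+1})\to\infty,\qquad \frac1p\sum_{\ell>k}\frac{\hat\lambda_\ell}{\zeta_n-\hat\lambda_\ell}\to bm_b-1.\tag{8}$$

**Step 3: the movement of the $k$th eigenvalue.** Let $(\lambda_j^+,\gamma_j^+)$ be the eigenpairs of $S^+$, chosen as functions of $S^+$. Put
$$\xi_\ell=\sqrt n\,y^\top\hat\gamma_\ell,\quad D_\ell=n(\lambda_k^+-\hat\lambda_\ell),\quad M=n(\zeta_n-\lambda_k^+),\quad V=n(y^\top\gamma_k^+)^2.$$
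By (7), $\mathrm E[V\mid S^+]=\lambda_k^+\to b$, and $\theta=\sum_{j\le k}(y^\top\gamma_j^+)^2/\lambda_j^+=O(1/n)$. On the span of $\gamma_1^+,\dots,\gamma_k^+$, Cauchy–Schwarz gives $(x^\top y)^2\le\theta\,x^\top S^+x$. Hence $\hat\lambda_k\ge(1-\theta)\lambda_k^+$, so $0\le D_k=O(1)$.

It follows that $M\to\infty$, and that $D_\ell\to-\infty$ for $\ell<k$. By Lemma 1(iii), $\xi_\ell^2=O(\hat\lambda_\ell)$ for $\ell\le k$. Therefore $\xi_\ell^2/D_\ell\to0$ for $\ell<k$, and $\xi_\ell^2/(D_\ell+M)\to0$ for $\ell\le k$.

Suppose $D_k>0$. Then $\gamma_k^+=(y^\top\gamma_k^+)(\lambda_k^+-S)^{-1}y$, which gives
$$\sum_\ell\frac{\xi_\ell^2}{D_\ell}=1,\qquad\sum_\ell\frac{\xi_\ell^2}{D_\ell^2}=\frac1V.\tag{9}$$
Define the contribution of the close neighbors by
$$X=\sum_{\ell>k}\xi_\ell^2\Big(\frac1{D_\ell}-\frac1{D_\ell+M}\Big)\ge0.$$
Subtracting $Q(\zeta_n)$ from the first identity in (9) gives $\xi_k^2/D_k+X=\rho+o(1)$. In the second identity, use
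$$\frac1{D_\ell^2}=\Big(\frac1{D_\ell}+\frac1M\Big)\Big(\frac1{D_\ell}-\frac1{D_\ell+M}\Big)$$
and $D_\ell\ge D_k$ for $\ell>k$. This gives $1/V\le(\rho+o(1))/D_k+o(1)$. Since $V$ and $D_k$ are $O(1)$,
$$\xi_k^2+D_kX=\rho D_k+o(1)\le\rho^2V+o(1).\tag{10}$$
If $D_k=0$, then $\xi_k=0$, since otherwise $S^+-\hat\lambda_k$ would be positive definite on the span of $\hat\gamma_1,\dots,\hat\gamma_k$. In this case set $X=0$, and (10) still holds.

**Step 4: $X\to0$.** The vector $(\xi_k,d,D_k,X,V)$ is tight. Let $(\xi_*,d_*,D_*,X_*,V_*)$ be any subsequential limit in law. Fatou's lemma gives $\mathrm EV_*\le b$. Given the first $n$ observations, $\xi_k$ has second moment at least $d$ and bounded fourth moment. By Step 1,
$$\mathrm E\xi_*^2\ge\mathrm Ed_*\ge\rho^2b\ge\rho^2\,\mathrm EV_*.$$
Comparison with (10) forces $D_*X_*=0$, $\xi_*^2=\rho D_*$ and $d_*=\rho^2b$ almost surely. It remains to show that $\Pr(\xi_*=0)=0$.

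For i.i.d. variables with $\mathrm E|Y|^t<\infty$ and $t>1$, we have $\Pr(|\bar Y_n-\mathrm EY|>\varepsilon)=o(n^{1-t})$ by [7]. Use $t=2$ for the coordinates of $z_i$ and their squares, and $t=4$ for products of distinct coordinates. A union bound shows that the largest absolute entry $\delta$ of $ZZ^\top-I$ tends to $0$. Choose deterministic $\eta_n\to0$ with $\delta/\eta_n^2\to0$.

Write $\Sigma^{1/2}\hat\gamma_k=a'+a''$, where $a'$ keeps the coordinates exceeding $\eta_n$ in absolute value. Then $\|a'\|_1\le d/\eta_n$, so $\|Z^\top a'\|^2\le d+o(1)$. Hence
$$\sqrt b+o(1)=\|Z^\top(a'+a'')\|\le\rho\sqrt b+C\|a''\|+o(1),$$
and $\|a''\|$ is bounded away from $0$. By Lindeberg's theorem, $a''^\top z_{n+1}$ is conditionally asymptotically normal, with variance bounded below. It is conditionally independent of $a'^\top z_{n+1}$. So $\xi_*$ has no atom. We conclude that $X\to0$ and $\Pr(D_k=0)\to0$.

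**Step 5: removing the extra observation.** The quantities
$$\Delta_\ell=n(\hat\lambda_k-\hat\lambda_\ell),\qquad M'=n(\zeta_n-\hat\lambda_k),\qquad \omega_\ell=\frac{M'}{(1+\Delta_\ell)(\Delta_\ell+M')}$$
depend only on the first $n$ observations. For $\ell>k$ we have $D_\ell\le(1+D_k)(1+\Delta_\ell)$ and $D_\ell+M=\Delta_\ell+M'$. Also $M'/M\to1$. Therefore
$$U=\sum_{\ell>k}\omega_\ell\xi_\ell^2\le(1+D_k)\frac{M'}{M}X\to0.$$

Let $\mathrm E'$ denote expectation given the first $n$ observations. Each $\xi_\ell$ is affine in $z_{n+1}$, so $\mathrm E'\xi_\ell^4\le C(\mathrm E'\xi_\ell^2)^2$. Minkowski's inequality gives $\mathrm E'U^2\le C(\mathrm E'U)^2$. By the Paley–Zygmund inequality, $U\ge\mathrm E'U/2$ with conditional probability at least $1/(4C)$. Hence $\mathrm E'U\to0$.

Lemma 1(iii) gives $\mathrm E'\xi_\ell^2\ge\hat\gamma_\ell^\top\Sigma\hat\gamma_\ell\ge\hat\lambda_\ell/C$, so $\sum_{\ell>k}\omega_\ell\hat\lambda_\ell\to0$. The term $\ell=k+1$ forces $\Delta_{k+1}\to\infty$, which is the first claim in (6). Finally,
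$$0\le\frac1n\sum_{\ell>k}\Big(\frac{\hat\lambda_\ell}{\hat\lambda_k-\hat\lambda_\ell}-\frac{\hat\lambda_\ell}{\zeta_n-\hat\lambda_\ell}\Big)\le\Big(1+\frac1{\Delta_{k+1}}\Big)\sum_{\ell>k}\omega_\ell\hat\lambda_\ell\to0.$$
Together with (8), this proves the second claim. ∎
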